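\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Aop}{\mathcal A}
\newcommand{\Bop}{\mathcal B}
\newcommand{\Cop}{\mathcal C}
\newcommand{\Lop}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Convergence Rates of Piecewise Constant Controls for Recursive Control Problems with Jumps and Non-Lipschitz Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
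\maketitle

\begin{abstract}
We determine how much is lost in a stochastic recursive control problem with jumps when the control may change only on a grid of mesh $\tau$. The data are independent of time. The terminal cost and the coefficients of the possibly degenerate state equation are bounded and Lipschitz. The generator is Lipschitz in the state and backward variables, satisfies the usual monotonicity conditions, and has an arbitrary concave modulus of continuity $\varpi$ in the Brownian and jump variables. No convexity is assumed.

Two different laws appear. If the noise coefficients do not depend on the state and the L\'evy measure is finite, the worst-case loss has exact order $\varpi(\sqrt\tau)$. For state-dependent noise and arbitrary L\'evy measures, it is governed by the Legendre transform of $\varpi$ evaluated at a multiple of $\log(1/\tau)$. For $\alpha$-H\"older generators, $0<\alpha<1$, the two exact orders are $\tau^{\alpha/2}$ and $(\log(1/\tau))^{-\alpha/(1-\alpha)}$. We deduce that algebraic convergence for all such data, and H\"older continuity of all the value functions, are each equivalent to $\varpi(r)=O(r\log(1/r))$. A lower bound of the same form as the second law holds for every algorithm, randomized or not, that accesses the drift through point evaluations.
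\end{abstract}

\section{Introduction}

The value function $u$ of a stochastic recursive control problem with jumps is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) integro-differential equation
\begin{equation}\label{eq:hjb}
\partial_tu+\sup_{v\in U}\bigl\{\Aop u+\Bop u+f(x,u,\sigma^\top Du,\Cop u,v)\bigr\}=0
\ \text{ in }[0,T)\times\R^{d'},\qquad u(T,\cdot)=h.
\end{equation}
Here, with $b,\sigma$ evaluated at $(x,v)$ and $\gamma$ at $(x,v,e)$,
\begin{gather*}
\Aop u=\tfrac12\tr(\sigma\sigma^\top D^2u)+b\cdot Du,\qquad
\Bop u=\int_E\bigl(u(t,x+\gamma)-u(t,x)-\gamma\cdot Du\bigr)\lambda(\mathrm de),\\
\Cop u=\int_E\bigl(u(t,x+\gamma)-u(t,x)\bigr)\ell(e)\lambda(\mathrm de).
\end{gather*}
A controller who can act only at the times $j\tau$ obtains a smaller value $u^\tau$. The difference $u-u^\tau$ is the price of implementing a continuous-time policy in discrete time. It is also one of the errors in numerical methods that solve \eqref{eq:hjb} with a frozen control on each time step \cite{RF,DRZ}. This paper finds its size when $f(x,y,z,k,v)$ is only uniformly continuous in $(z,k)$.

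In a recursive problem the cost is the solution of a backward stochastic differential equation (BSDE) with generator $f$. The dynamic programming approach is due to Peng \cite{Peng}. For Lipschitz generators, jumps were treated by Barles, Buckdahn and Pardoux \cite{BBP} and, with controls, by Li and Peng \cite{LP}. Uniform continuity in $z$ was studied by Jia \cite{Jia} and, for control problems, by Zhuo, Dong and Pu \cite{ZDP}. Our starting point is the recent work of Wu and Zhang \cite{WZ}. They prove dynamic programming and, for bounded jump amplitudes, existence and uniqueness for \eqref{eq:hjb} with $f$ uniformly continuous in $(z,k)$. Their continuity and stability statements are qualitative.

The quantitative theory has mostly concerned classical costs. For degenerate diffusions with Lipschitz data, Krylov \cite{Kr} proved $u-u^\tau\le C\tau^{1/6}$. Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $C\tau^{1/4}$, which is the bound used in recent work such as \cite{BCSW}. Related error bounds for monotone schemes are given in \cite{BJ} and, with jumps, in \cite{BJK}. These arguments rely on the convexity of the equation, which fails for \eqref{eq:hjb}. For recursive costs with jumps and Lipschitz generators, Dumitrescu, Reisinger and Zhang \cite{DRZ} proved convergence of schemes based on piecewise constant controls, without a rate. We know of no earlier rate for generators that are not Lipschitz in $(z,k)$.

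Our results hold under Assumption~\ref{ass}: the data are time-independent, $b,\sigma,\gamma,h$ are bounded and Lipschitz, and $f$ is Lipschitz in $(x,y)$, nonincreasing in $y$ and nondecreasing in $k$. Let $\varpi$ be a concave modulus of $f$ in $(z,k)$, normalized by $\varpi(1)=1$, and put
\begin{equation}\label{eq:Xi}
\varpi^*(\rho)=\sup_{r\ge0}\{\varpi(r)-\rho r\},\qquad
\Xi(r)=\inf_{\rho\ge1}\{\varpi^*(\rho)+e^\rho r\}.
\end{equation}
If $\sigma$ and $\gamma$ do not depend on $x$ and $\lambda$ is finite, we prove
\begin{equation}\label{eq:law1}
u-u^\tau\le C\varpi(\sqrt\tau),
\end{equation}
and this order is attained for every $\varpi$. In the Lipschitz case it is $\tau^{1/2}$. Without these two restrictions we prove
\begin{equation}\label{eq:law2}
u-u^\tau\le C\,\Xi(\tau^c),\qquad |u(t,x)-u(t,x')|\le C\,\Xi(|x-x'|^c).
\end{equation}
For every $\varpi$, both bounds in \eqref{eq:law2} are attained up to the values of $C$ and $c$, in an example with smooth $b,\sigma,\gamma,h$ and a smooth optimal control. Either of the variables $z$ and $k$ suffices to produce this effect. If $\varpi(r)=r^\alpha$ with $0<\alpha<1$, then $\Xi(r^c)$ is comparable to $(\log(1/r))^{-\alpha/(1-\alpha)}$ for every $c>0$, so the order is exact.

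It follows that log-Lipschitz continuity of the generator is precisely the condition under which \eqref{eq:hjb} retains H\"older regularity and algebraic rates for all data. Beyond this threshold, no algorithm based on point evaluations of the drift has an algebraic worst-case rate. A loss of H\"older regularity for linear Kolmogorov equations was found by Hairer, Hutzenthaler and Jentzen \cite{HHJ}. There it is caused by forward coefficients that are not globally Lipschitz, while here it is caused by the generator.

As in \cite{LSM,WZ}, we approximate $f$ by a generator with Lipschitz constant of order $\rho$, at the cost $\varpi^*(\rho)$. The first difficulty is that the usual $L^2$ estimates then produce factors $e^{C\rho^2}$. We need $e^{C\rho}$ for \eqref{eq:law2}, and a factor linear in $\rho$ for \eqref{eq:law1}. Following Krylov \cite{Kr}, we smooth $u^\tau$ to obtain an approximate supersolution. Because the equation is not convex, we replace convolution by a nonlinear mean, the shortfall functional of \cite{FS}, and apply it after subtracting an optimally chosen linear function. To analyse this mean we regard the backward variable as an additional forward state, as in stochastic target problems \cite{ST,BPZ}.

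The second difficulty is to pass from an inequality over one time step to a differential inequality. A Taylor expansion loses too much. We instead invert the average over a time step exactly, by the Euler--Maclaurin operator. For a kernel with compactly supported Fourier transform and polynomial tails, this inversion preserves positivity at the scale $\sqrt\tau$.

Section~\ref{sec:prelim} contains the assumptions and basic estimates. Section~\ref{sec:lip} treats Lipschitz generators, with explicit dependence on $\rho$. Section~\ref{sec:rates} proves \eqref{eq:law1} and \eqref{eq:law2}. It also gives a version of \eqref{eq:law1} for infinite $\lambda$, which we do not claim to be optimal. Section~\ref{sec:opt} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $W$ be a $d$-dimensional Brownian motion, and let $\mu$ be an independent Poisson random measure on $\R_+\times E$, $E=\R^{d_e}\setminus\{0\}$, with compensator $\lambda(\mathrm de)\dd t$. We write $[e]=1\wedge|e|$, assume $\int_E[e]^2\lambda(\mathrm de)<\infty$, and denote the compensated measure by $\tmu$. The filtration $(\F_t)$ is the augmented natural one. Admissible controls are predictable processes with values in a compact set $U\subset\R^{d_v}$. For initial data $(t,x)$ and a control $v$, consider
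\begin{equation}\label{eq:fbsde}
\begin{aligned}
\mathrm dX_s&=b(X_s,v_s)\dd s+\sigma(X_s,v_s)\dd W_s+\int_E\gamma(X_{s-},v_s,e)\,\tmu(\mathrm ds,\mathrm de),\\
\mathrm dY_s&=-f\Bigl(X_s,Y_s,Z_s,\int_E\ell K_s\dd\lambda,v_s\Bigr)\mathrm ds+Z_s\cdot\mathrm dW_s+\int_EK_s(e)\,\tmu(\mathrm ds,\mathrm de),
\end{aligned}
\end{equation}
with $X_t=x$ and $Y_T=h(X_T)$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\varpi$ on $\R_+$ with $\varpi(0)=0$ and $\varpi(1)=1$. The function $\Xi$ in \eqref{eq:Xi} is then concave and nondecreasing, with $\Xi(0)=0$.

\begin{assumption}\label{ass}
There are a constant $L\ge1$ and a modulus $\varpi$ with the following properties.
\begin{itemize}
\item[(A1)] The functions $b$, $\sigma$, $\gamma(\cdot,\cdot,e)/[e]$ and $h$ are bounded by $L$ and $L$-Lipschitz in $(x,v)$. Moreover, $0\le\ell(e)\le L[e]$.
\item[(A2)] The generator $f$ is nonincreasing in $y$ and nondecreasing in $k$, and $|f(x,0,0,0,v)|\le L$.
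\item[(A3)] For all values of the arguments,
\begin{multline*}
|f(x,y,z,k,v)-f(x',y',z',k',v')|\\
\le L\bigl(|x-x'|+|y-y'|+\varpi(|z-z'|)+\varpi(|k-k'|)+\varpi(|v-v'|)\bigr).
\end{multline*}
\end{itemize}
We denote by $L_*\in[0,L]$ a Lipschitz constant of $\sigma$ and $\gamma/[e]$ in $x$ alone.
\end{assumption}

The dependence of $f$ on $(z,k,v)$ is as general as in \cite{WZ}, since the moduli used there have concave majorants vanishing at zero. In $(t,x,y)$ we assume more than \cite{WZ}. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d,d',L,\lambda$ and an upper bound for $T$.

The value function is $u(t,x)=\esssup_vY_t$. For $\tau=T/m\le1$ and $t_j=j\tau$, let $u^\tau(t_j,x)$ be the same supremum over controls that are constant on each $(t_i,t_{i+1}]$, with an $\F_{t_i}$-measurable value. We study
\[
\err(\tau)=\max_{0\le j\le m}\ \sup_x\,(u-u^\tau)(t_j,x)\ge0 .
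\]
Write $G_{s,t'}[\xi]$ for the value at time $s$ of the BSDE in \eqref{eq:fbsde} with terminal value $\xi$ at time $t'$. We use the following known results.

\begin{theorem}[{\cite[Lemma 2.7 and Theorems 2.8, 3.1, 3.2, 3.4, 3.5, 4.9]{WZ}}]\label{thm:known}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] The BSDE has a unique square-integrable solution for each $\xi\in L^2(\F_{t'})$. The solution $Y$ of \eqref{eq:fbsde} depends continuously in $L^2$ on the initial state and on the control.
\item[(ii)] Let $\mathrm d\tilde Y=-A\dd s+\tilde Z\cdot\mathrm dW+\int_E\tilde K\dd\tmu$ have square-integrable coefficients. If $\tilde Y_{t'}\ge\xi$ and $A\ge f(X,\tilde Y,\tilde Z,\int\ell\tilde K\dd\lambda,v)$, then $\tilde Y_s\ge G_{s,t'}[\xi]$.
\item[(iii)] The function $u$ is deterministic and continuous, and $u(t,x)=\esssup_vG_{t,t'}[u(t',X_{t'})]$.
\item[(iv)] If $\varphi\in C^{1,2}$ and $u-\varphi$ attains its maximum over $[0,T]\times\R^{d'}$ at $(t,x)$ with $t<T$, then at this point
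\[
\partial_t\varphi+\sup_{v\in U}\{\Aop\varphi+\Bop\varphi+f(x,u,\sigma^\top D\varphi,\Cop\varphi,v)\}\ge0 .
\]
\end{itemize}
\end{theorem}

By a change of signs, (ii) also holds with all inequalities reversed. It extends to stopping times on multiplying the generator by an indicator. It implies
\begin{equation}\label{eq:shift}
G_{s,t'}[\xi]\le G_{s,t'}[\xi+a]\le G_{s,t'}[\xi]+a\qquad(a\ge0),
\end{equation}
and $|Y|\le L(1+T)$ in \eqref{eq:fbsde}. From now on we therefore truncate the argument $y$ of $f$ at $\pm L(1+T)$, which changes neither $u$ nor $u^\tau$. Then $|f|+2L\le C_0(1+|z|+|k|)$ for a fixed constant $C_0$.

For $\rho\ge1$, let $\mathcal G_\rho$ be the class of generators $g$ that satisfy (A3), are nonincreasing in $y$, nondecreasing in $k$ and $L\rho$-Lipschitz in $z$ and in $k$, and obey $|g|\le C_0(1+|z|+|k|)$. Theorem~\ref{thm:known} applies to each of them.

\begin{lemma}[Lipschitz approximation]\label{lem:approx}
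For $\rho\ge1$ the generator
\[
f_\rho(x,y,z,k,v)=\inf_{z',k'}\{f(x,y,z',k',v)+L\rho|z-z'|+L\rho|k-k'|\}
\]
belongs to $\mathcal G_\rho$. If $G^\rho$ is the corresponding solution operator, then
\[
0\le G_{s,t'}[\xi]-G^\rho_{s,t'}[\xi]\le2L(t'-s)\varpi^*(\rho).
\]
\end{lemma}

\begin{proof}
By (A3), $0\le f-f_\rho\le2L\varpi^*(\rho)\le2L$. The function $f_\rho$ is $L\rho$-Lipschitz in $z$ and $k$. As an infimum of translates of $f$ plus constants, it inherits (A3) and the monotonicity properties. The last assertion follows from Theorem~\ref{thm:known}(ii), applied to $G^\rho_{s,t'}[\xi]$ and to $G^\rho_{s,t'}[\xi]+2L(t'-s)\varpi^*(\rho)$.
\end{proof}

The next lemma is the usual Girsanov linearization; compare the proof of \cite[Lemma 2.7]{WZ}.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\mathrm dR=A\dd s+\hat Z\cdot\mathrm dW+\int_E\hat K\dd\tmu$ on $[t,t']$, and suppose that
\[
A\ge-L\rho|\hat Z|-L\rho\Bigl(\int_E\ell\hat K\dd\lambda\Bigr)^+-I,
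\]
all processes being square-integrable. Then there is a probability $\Q$, whose density has second moment at most $e^{C\rho^2(t'-t)}$, such that
\[
R_t\le\E^\Q\Bigl[R_{t'}+\int_t^{t'}I_s\dd s\Bigm|\F_t\Bigr].
\]
Under $\Q$, the process $W$ has a drift bounded by $L\rho$, and $\mu$ has compensator $(1+\beta_s\ell(e))\lambda(\mathrm de)\dd s$ with $0\le\beta\le L\rho$.
\end{lemma}

\begin{proof}
Put $\beta'=L\rho\hat Z/|\hat Z|$, with $0/0=0$, and $\beta=L\rho\mathbf 1_{\{\int\ell\hat K\dd\lambda>0\}}$. Take as density the stochastic exponential of $\int\beta'\cdot\mathrm dW+\iint\beta\ell\dd\tmu$ on $[t,t']$. This martingale has nonnegative jumps and predictable bracket at most $C\rho^2(t'-t)$, which gives positivity and the moment bound. The $\Q$-drift of $R$ is at least $-I$. Its local martingale part is a $\Q$-martingale by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
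\end{proof}

\begin{lemma}[Regularity estimates]\label{lem:reg}
Let $g\in\mathcal G_\rho$, and let $\varphi$ be bounded with Lipschitz constant $N_0\ge1$. Let $\varphi^\delta$ be its mollification at scale $\delta\in(0,1]$, so that $|\varphi^\delta-\varphi|\le N_0\delta$. For every control:
\begin{itemize}
\item[(i)] $G_{t,t'}[\varphi(X_{t'})]$ is Lipschitz in $x$ with constant $CN_0e^{CL_*\rho(t'-t)}$;
\item[(ii)] $|G_{s,t'}[\varphi^\delta(X_{t'})]-\varphi^\delta(X_s)|\le CN_0(t'-s)/\delta$.
\end{itemize}
The constants do not depend on $\sup|\varphi|$.
\end{lemma}

\begin{proof}
(i) Let $(X,Y)$ and $(X',Y')$ start from $x$ and $x'$, and put $D=X-X'$. The increment of $g$ in the variable $y$ contributes $a_s(Y_s-Y'_s)$ to the drift of $Y-Y'$, where $0\le a\le L$. Lemma~\ref{lem:lin}, applied to $e^{-\int_t^sa}(Y_s-Y_s')$, gives
\[
Y_t-Y'_t\le\E^\Q\Bigl[N_0|D_{t'}|+L\int_t^{t'}|D_s|\dd s\Bigm|\F_t\Bigr].
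\]
Under $\Q$ the drift of $D$ is at most $C(1+L_*\rho)|D|$, and its predictable bracket has density at most $CL_*^2\rho|D|^2$. Gronwall's inequality gives $\E^\Q[|D_s|^2\mid\F_t]\le e^{C(1+L_*\rho)(s-t)}|x-x'|^2$, and (i) follows.

(ii) For all $x,y,v$ we have $|\Aop\varphi^\delta+\Bop\varphi^\delta|+|g(x,y,\sigma^\top D\varphi^\delta,\Cop\varphi^\delta,v)|\le CN_0/\delta$. Apply It\^o's formula and comparison to $\varphi^\delta(X_s)\pm CN_0(t'-s)/\delta$.
\end{proof}

For $g\in\mathcal G_\rho$ and bounded Lipschitz $\varphi$, define $S_\tau\varphi(x)=\max_{v\in U}G_{0,\tau}[\varphi(X_\tau)]$, where $X_0=x$ and the control is constant. This function is again bounded and Lipschitz. The operator $S_\tau$ is monotone and, by \eqref{eq:shift}, nonexpansive in the supremum norm. For the generator $g$ we have
\begin{equation}\label{eq:ddpp}
u^\tau(t_j,\cdot)=S_\tau^{\,m-j}h .
\end{equation}
Indeed, $G_{0,\tau}[\varphi(X_\tau)]$ is a deterministic continuous function of $(x,v)$. By approximation with simple random variables, one may substitute an $\F_{t_i}$-measurable state and control in it. Backward induction and comparison give ``$\le$'' in \eqref{eq:ddpp}, and Borel selections of the maximizers give equality.

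\section{Error estimate for Lipschitz generators}\label{sec:lip}

In this section the generator is any $g\in\mathcal G_\rho$, and the terminal cost $h$ is any bounded function with Lipschitz constant $N_0\ge1$. Set
\[
N=N_0(1+L_*\rho)e^{L_*\rho T}.
\]
\emph{The letter $M$ denotes constants of the form $CN^C$}, which may change from line to line. For $\eps>0$ put
\[
\delta=\rho\eps,\qquad\kappa=\eps/\rho,\qquad\theta=\tau/\eps^2,\qquad\lambda_\eps=\lambda(\{[e]>\eps\}).
\]
Until Theorem~\ref{thm:lip} we assume
\begin{equation}\label{eq:param}
\delta\le1,\qquad\theta\lambda_\eps\le1,\qquad\theta\le\theta_0 .
\end{equation}
Here $\theta_0\le1$ is a sufficiently small number of the form $1/M$, on which none of the other constants depends. We shall often use
\[
\eps^2=\delta\kappa,\qquad\rho^2\kappa=\delta,\qquad\kappa\le\eps\le\delta,\qquad\rho^2\tau=\theta\delta^2\le\theta .
\]

Let $w_j=S_\tau^{\,m-j}h^\delta$ for $0\le j\le m$. By Lemma~\ref{lem:reg}(ii) there is $M_1$ such that $|S_\tau(h^\delta+a)-h^\delta-a|\le M_1\tau/\delta$ for all $a\in\R$. By nonexpansiveness, $|S_\tau w_j-w_j|\le M_1\tau/\delta$ for $0\le j\le m$. Extend the sequence by
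\[
w_j=w_0-M_1t_j/\delta\quad(j<0),\qquad w_j=h^\delta-M_1(t_j-T)/\delta\quad(j>m).
\]
These bounds, \eqref{eq:shift} and Lemma~\ref{lem:reg}(i) give, for all $i,j\in\mathbb Z$,
\begin{equation}\label{eq:w}
w_j\ge S_\tau w_{j+1},\qquad|w_j(x)-w_i(x')|\le M|x-x'|+M|t_j-t_i|/\delta .
\end{equation}
Define
\[
\hat w_j(x)=\min_{x'}\Bigl\{w_j(x')+\frac{|x-x'|^2}{2\delta}\Bigr\},\qquad
\Psi_j(x,a)=\bigl((a-\hat w_j(x))^+\bigr)^2 .
\]
Every minimizer satisfies $|x-x'|\le M\delta$, and $w_j-M\delta\le\hat w_j\le w_j$. The functions $\hat w_j$ satisfy the Lipschitz bound in \eqref{eq:w}, and $\hat w_j-|x|^2/(2\delta)$ is concave.

The first lemma converts the nonlinear inequality $w_j\ge S_\tau w_{j+1}$ into linear inequalities with constant coefficients.

\begin{lemma}[One-step inequality]\label{lem:step}
Fix $\bar x\in\R^{d'}$, $\bar u\in\R$, $v\in U$, $z\in\R^d$ and $K\in L^2(\lambda)$. Put $F=g(\bar x,\bar u,z,\int\ell K\dd\lambda,v)$ and
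\begin{align*}
\bar X_s&=b(\bar x,v)s+\sigma(\bar x,v)W_s+\int_0^s\!\!\int_E\gamma(\bar x,v,e)\dd\tmu,&
\bar Y_s&=-Fs+z\cdot W_s+\int_0^s\!\!\int_EK(e)\dd\tmu .
\end{align*}
Let $A_j(x)=\delta+|x-\bar x|^2/\delta+(w_j(\bar x)-\bar u)^+$. Then, for all $j,x,a$,
\[
\Psi_j(x,a)\le(1+C\rho^2\tau)\,\E\Psi_{j+1}(x+\bar X_\tau,a+\bar Y_\tau)+M\rho^{-2}\tau A_j(x)^2 .
\]
\end{lemma}

\begin{proof}
Let $x'$ be a minimizer for $\hat w_j(x)$. Let $(X',Y',Z',K')$ solve \eqref{eq:fbsde} on $[0,\tau]$ with generator $g$, constant control $v$, $X_0'=x'$ and $Y'_\tau=w_{j+1}(X'_\tau)$. Put
\[
D_s=x+\bar X_s-X'_s,\qquad R_s=a+\bar Y_s-Y'_s-\frac{|D_s|^2}{2\delta}.
\]
Since $Y'_0\le w_j(x')$, we have
\begin{equation}\label{eq:R}
a-\hat w_j(x)\le R_0,\qquad R_\tau\le a+\bar Y_\tau-\hat w_{j+1}(x+\bar X_\tau).
\end{equation}

Write $\Delta b=b(\bar x,v)-b(X'_{s-},v)$, and define $\Delta\sigma,\Delta\gamma$ in the same way. By It\^o's formula, $R$ has martingale integrands
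\[
\hat Z=z-Z'-\delta^{-1}\Delta\sigma^\top D,\qquad
\hat K=K-K'-\delta^{-1}\bigl(D_{s-}\cdot\Delta\gamma+\tfrac12|\Delta\gamma|^2\bigr)
\]
and drift
\[
g\Bigl(X',Y',Z',\int\ell K'\dd\lambda,v\Bigr)-F-\delta^{-1}\Bigl(D\cdot\Delta b+\tfrac12|\Delta\sigma|^2+\tfrac12\int|\Delta\gamma|^2\dd\lambda\Bigr).
\]
By the monotonicity of $g$ in $y$ and $k$, the difference of the first two terms is at least
\[
-L|X'-\bar x|-L(Y'-\bar u)^+-L\rho|z-Z'|-L\rho\Bigl(\int\ell(K-K')\dd\lambda\Bigr)^+ .
\]
Lemma~\ref{lem:reg}(ii), \eqref{eq:shift} and \eqref{eq:w} give $Y'_s\le w_j(\bar x)+M|X'_s-\bar x|+M\delta$. Also $\rho|\Delta\sigma|$ and $\rho|\Delta\gamma|/[e]$ are at most $L_*\rho|X'_{s-}-\bar x|$, and $L_*\rho\le N$. Hence Lemma~\ref{lem:lin} applies with
\[
I_s=M\Bigl(\delta+\frac{|D_s|^2+|X'_s-\bar x|^2}{\delta}+(w_j(\bar x)-\bar u)^+\Bigr).
\]

For $s\le\tau$ we have $\E^\Q(|\bar X_s|^2+|X'_s-x'|^2)\le C(\rho\tau+\rho^2\tau^2)\le C\delta^2$. Together with $|x-x'|\le M\delta$, this gives $\E^\Q I_s\le MA_j(x)$. By the Cauchy--Schwarz inequality,
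\[
R_0^+\le e^{C\rho^2\tau}\bigl(\E(R_\tau^+)^2\bigr)^{1/2}+M\tau A_j(x).
\]
Square this inequality, using $(a_1+a_2)^2\le(1+\rho^2\tau)a_1^2+2(\rho^2\tau)^{-1}a_2^2$ and $\rho^2\tau\le1$, and insert \eqref{eq:R}.
\end{proof}

We next construct the smoothing kernel. Points of $\R^{d'+2}$ are written $q=(s,y,r)$ with $y\in\R^{d'}$, and $n_0=d'+12$.

\begin{lemma}[Positive inversion of a time step]\label{lem:kernel}
There is a smooth radial function $\eta$ on $\R^{d'+2}$, comparable to $(1+|q|)^{-n_0}$, with $\int\eta=1$, $\int|q|^4\eta\le\frac12$ and each derivative $O(\eta)$, that has the following property. Let $l\ge0$, and let $\Lambda$ be a L\'evy process with generator
\[
\Lop\phi=\beta\cdot D\phi+\tfrac12\tr(\Sigma D^2\phi)+\int\bigl(\phi(\cdot+q)-\phi-q\cdot D\phi\bigr)\nu(\mathrm dq),
\]
where $\nu$ is supported in $\{|q|\le R\}$, $R\ge1$. Suppose that
\[
\vartheta:=\tau R^{n_0}\Bigl(l+|\beta|+|\Sigma|+\int|q|^2\dd\nu\Bigr)
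\]
is smaller than a constant depending only on $d'$. Then there is a continuous $\zeta$ such that, with $\zeta^\tau(q)=\E\zeta(q-\Lambda_\tau)$ and $\Lop^*$ the generator of $-\Lambda$,
\[
0\le\zeta\le2\eta,\qquad\zeta^\tau\le(1+C\vartheta)\eta,\qquad\zeta-e^{-\tau l}\zeta^\tau=\tau(l\eta-\Lop^*\eta).
\]
\end{lemma}

\begin{proof}
Convolve $(1+|q|)^{-n_0}$ with a nonzero, nonnegative, radial Schwartz function whose Fourier transform has compact support. The inequality $1+|q|\le(1+|q-q'|)(1+|q'|)$ shows that the result is comparable to $(1+|q|)^{-n_0}$. A dilation and a normalization give $\eta$, with Fourier transform supported in a closed ball $B$.

Let $\mathfrak B$ be the Banach space of continuous functions $\phi$ with Fourier transform supported in $B$ and $\|\phi\|=\sup|\phi|/\eta<\infty$. Translation by $q$ has norm at most $C(1+|q|)^{n_0}$ on $\mathfrak B$. Fix a Schwartz function $\phi_0$ with Fourier transform equal to $1$ on $B$. Then $\partial_i\phi=\phi*\partial_i\phi_0$ for $\phi\in\mathfrak B$, so differentiation is bounded on $\mathfrak B$. This is a weighted form of Bernstein's inequality, and it proves the claim on the derivatives of $\eta$.

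By Taylor's formula, $\tau\Lop^*$ and $\mathcal Z=\tau(\Lop^*-l)$ are bounded operators on $\mathfrak B$ of norm at most $C\vartheta$. Comparing Fourier transforms shows that $e^{\tau\Lop^*}\phi=\E\phi(\cdot-\Lambda_\tau)$. Define
\[
\zeta=\frac{\mathcal Z}{e^{\mathcal Z}-1}\,\eta
\]
by the power series of $z/(e^z-1)$. For small $\vartheta$ we have $\|\zeta-\eta\|+\|e^{\tau\Lop^*}\zeta-\eta\|\le C\vartheta\le1$. Finally, $(1-e^{\mathcal Z})\zeta=-\mathcal Z\eta$.
\end{proof}

For $t\in\R$ put $s_j=(t_j-t)/\eps^2$. These points have spacing $\theta$. Define a measure $\pi_t$ by
\[
\int\phi\dd\pi_t=\theta\sum_{j\in\mathbb Z}\iint\phi(s_j,y,r)\,\eta(s_j,y,r)\dd y\dd r .
\]
These are Riemann sums in $s$, so for small $\theta_0$
\begin{equation}\label{eq:pi}
\int\mathrm d\pi_t\ge\tfrac12,\qquad\int|q|^4\dd\pi_t\le1,\qquad\int(1+|q|)^8\dd\pi_t\le C .
\end{equation}
For $p\in\R^{d'}$ let
\[
H(t,x,a;p)=\int\Psi_j\bigl(x-\delta p+\eps y,\ a-\tfrac\delta2|p|^2+\eps p\cdot y+\kappa r\bigr)\dd\pi_t .
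\]
After a change of variables all dependence on $(t,x,a)$ falls on $\eta$, so $H$ is smooth in these variables. It is jointly continuous, and $\partial_aH>0$ because $\eta>0$. As $a$ runs through $\R$, it takes every positive value. We define $\Phi(t,x;p)$ by
\begin{equation}\label{eq:level}
H\bigl(t,x,\Phi(t,x;p);p\bigr)=\kappa^2 .
\end{equation}
This function is continuous, and smooth in $(t,x)$.

\begin{lemma}[Bounds for the test functions]\label{lem:Phi}
The function $\Phi$ is $M$-Lipschitz in $x$, and $\Phi-|x|^2/(2\delta)$ is concave in $x$. If $|t_i-t|\le\tau$, then
\begin{equation}\label{eq:Phi}
w_i(x)+\tfrac\delta8|p|^2-M\delta\ \le\ \Phi(t,x;p)\ \le\ \hat w_i(x-\delta p)+\tfrac\delta2|p|^2+M\kappa .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in L^4(\pi_t)$ define the number $\mathfrak m[\phi]$ by $\|(\mathfrak m[\phi]-\phi)^+\|_{L^2(\pi_t)}=\kappa$. The functional $\mathfrak m$ is monotone and commutes with the addition of constants. It is concave, because its hypograph $\{(a,\phi):\|(a-\phi)^+\|_{L^2}\le\kappa\}$ is convex. We have
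\[
\Phi=\mathfrak m[\phi]\quad\text{for}\quad\phi(s_j,y,r)=\hat w_j(x-\delta p+\eps y)+\tfrac\delta2|p|^2-\eps p\cdot y-\kappa r .
\]
Thus $\Phi$ inherits the Lipschitz and semiconcavity bounds of the $\hat w_j$.

By Jensen's inequality and \eqref{eq:pi}, $\mathfrak m[\phi]$ exceeds the $\pi_t$-average of $\phi$ by at most $2\kappa$. The measure $\pi_t$ is symmetric in $y$ and in $r$, and $|t_j-t_i|/\delta\le\kappa(1+|s_j|)$. Together with \eqref{eq:w} and the semiconcavity of $\hat w_i$, this gives the upper bound in \eqref{eq:Phi}.

For $a>0$ we have $(-a-\phi)^+\le\phi^2/(4a)$. Hence every $\phi\in L^4(\pi_t)$ satisfies
\begin{equation}\label{eq:mlow}
\mathfrak m[\phi]\ge-\|\phi\|_{L^4(\pi_t)}^2/(4\kappa).
\end{equation}
Our function $\phi$ differs from the constant $\hat w_i(x-\delta p)+\frac\delta2|p|^2$ by at most $\eps(|p|+M)$ in $L^4(\pi_t)$. Therefore
\[
\Phi\ge\hat w_i(x-\delta p)+\tfrac\delta2|p|^2-\tfrac\delta4(|p|+M)^2 .
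\]
Since $\hat w_i(x-\delta p)\ge w_i(x)-M\delta(1+|p|)$, the lower bound follows.
\end{proof}

The next lemma is the main step. The choice of $p$ as a minimizer is what allows the backward variable to be resolved at the scale $\kappa=\eps/\rho$.

\begin{lemma}[Approximate supersolution property]\label{lem:super}
Let $(\bar t,\bar x)\in[0,T]\times\R^{d'}$, let $\bar p$ minimize $\Phi(\bar t,\bar x;\cdot)$, and put $\varphi=\Phi(\cdot,\cdot;\bar p)$. If $\bar u\ge\varphi(\bar t,\bar x)$, then at $(\bar t,\bar x)$, for every $v\in U$,
\[
\partial_t\varphi+\Aop\varphi+\Bop\varphi+g(\bar x,\bar u,\sigma^\top D\varphi,\Cop\varphi,v)\le M\delta .
\]
\end{lemma}

\begin{proof}
We divide the proof into four steps. Let $\bar a=\varphi(\bar t,\bar x)$ and $s_j=(t_j-\bar t)/\eps^2$.

\emph{Step 1: rescaling.} Comparing $\bar p$ with $p=0$ in \eqref{eq:Phi} gives $|\bar p|\le M$. Define
\begin{align*}
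\tilde w_j(y)&=\kappa^{-1}\bigl(\hat w_j(\bar x-\delta\bar p+\eps y)+\tfrac\delta2|\bar p|^2-\eps\bar p\cdot y-\bar a\bigr),\\
\psi(s_j,y,r)&=\bigl((r-\tilde w_j(y))^+\bigr)^2,\\
\tilde\varphi(y)&=\kappa^{-1}\bigl(\varphi(\bar t,\bar x+\eps y)-\bar a-\eps\bar p\cdot y\bigr),\\
\tilde H(s,y,r)&=\kappa^{-2}H(\bar t+\eps^2s,\ \bar x+\eps y,\ \bar a+\eps\bar p\cdot y+\kappa r;\ \bar p).
\end{align*}
With $\langle\psi,\phi\rangle=\theta\sum_j\iint(\psi\phi)(s_j,y,r)\dd y\dd r$, we have
\begin{equation}\label{eq:Htilde}
\tilde H(q)=\langle\psi,\eta(\cdot-q)\rangle,\qquad\tilde H(0,y,\tilde\varphi(y))=1,\qquad\tilde\varphi(0)=0 .
\end{equation}
By minimality, $\bar a\le\Phi(\bar t,\bar x;\bar p-\eps y/\delta)$. The upper bound in \eqref{eq:Phi} and \eqref{eq:w} therefore give
\begin{equation}\label{eq:wlow}
\tilde w_j(y)\ge-\tfrac12|y|^2-M(1+|s_j|).
\end{equation}

This has two consequences. First, $\langle\psi^2,\eta\rangle\le M$ by \eqref{eq:pi}. Since $\langle\psi,\eta\rangle=1$, H\"older's inequality yields
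\begin{equation}\label{eq:slope}
\partial_aH(\bar t,\bar x,\bar a;\bar p)=2\kappa\langle\psi^{1/2},\eta\rangle\ge2\kappa\langle\psi^2,\eta\rangle^{-1/2}\ge\kappa/M .
\end{equation}
Second, $\kappa\tilde\varphi(y)$ is the value of $\mathfrak m$ at the function $(s_j,y',r')\mapsto\kappa(\tilde w_j(y+y')-r')$. By \eqref{eq:wlow}, this function is at least
\[
-\kappa|y|^2-M\kappa(1+|s_j|+|y'|^2+|r'|).
\]
So \eqref{eq:mlow} gives $\tilde\varphi(y)\ge-|y|^2-M$. The function $\varphi_0=\tilde\varphi-\frac12|y|^2$ is concave and vanishes at $0$. Hence $\varphi_0(y)\ge|y|\varphi_0(y/|y|)$ for $0<|y|\le1$, and $\varphi_0(y)\le-\varphi_0(-y)$ for all $y$. We conclude that
\begin{equation}\label{eq:flat}
|\tilde\varphi(y)|\le M(|y|+|y|^2),\qquad|D\tilde\varphi(0)|\le M .
\end{equation}

\emph{Step 2: the rescaled L\'evy process.} Fix $v$, and write $b,\sigma,\gamma(e)$ for the coefficients at $(\bar x,v)$. In Lemma~\ref{lem:step} take
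\[
z=\sigma^\top D\varphi(\bar t,\bar x),\qquad K(e)=\varphi(\bar t,\bar x+\gamma(e))-\bar a .
\]
Then $|z|+|F|\le M$ and $|K(e)|\le M[e]$. Consider the L\'evy process
\[
\bar\Lambda_t=\bigl(t/\eps^2,\ \bar X_t/\eps,\ (\bar Y_t-\bar p\cdot\bar X_t)/\kappa\bigr).
\]
Its drift and its diffusion matrix are bounded by $M/\eps^2$, by \eqref{eq:flat} and $\kappa\ge\eps^2$. Its jump with mark $e$ is
\[
\Gamma(e)=\bigl(0,\gamma(e)/\eps,\tilde\varphi(\gamma(e)/\eps)\bigr),\qquad|\Gamma(e)|\le M\bigl([e]/\eps+[e]^2/\eps^2\bigr),
\]
and $\tilde H(\Gamma(e))=1$ by \eqref{eq:Htilde}.

Since $\bar u\ge\bar a$, \eqref{eq:Phi} and \eqref{eq:w} give $A_j(\bar x-\delta\bar p+\eps y)\le M\delta(1+|s_j|+|y|^2)$. As $\delta/(\rho\kappa)=\rho$, Lemma~\ref{lem:step} becomes
\begin{equation}\label{eq:psi1}
\psi(q)\le(1+C\rho^2\tau)\,\E\psi(q+\bar\Lambda_\tau)+M\rho^2\tau(1+|q|)^4,\qquad q=(s_j,y,r).
\end{equation}

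\emph{Step 3: the large jumps.} Let $E_\eps=\{[e]>\eps\}$, and let $\Lambda$ be $\bar\Lambda$ minus the sum of its jumps with marks in $E_\eps$. These jumps are independent of $\Lambda$. Their number $J$ in $[0,\tau]$ is Poisson with mean $\tau\lambda_\eps$. If $\lambda_\eps>0$, their marks $e_1,e_2,\dots$ are independent with law $\lambda|_{E_\eps}/\lambda_\eps$.

The functions $\Psi_j^{1/2}$ are $M$-Lipschitz. Thus a jump with mark $e$ changes $\psi^{1/2}$ by at most $M[e]/\kappa$, and on $\{J\ge2\}$
\[
\psi(q+\bar\Lambda_\tau)\le2\psi(q+\Lambda_\tau+\Gamma(e_1))+M\kappa^{-2}(J-1)\sum_{i=2}^J[e_i]^2 .
\]
Since $\E J(J-1)=(\tau\lambda_\eps)^2$, the last term has expectation at most $M\kappa^{-2}\tau^2\lambda_\eps=M\rho^2\tau\theta\lambda_\eps\le M\rho^2\tau$. Also $\mathbb P(J=1)+2\mathbb P(J\ge2)\le\tau\lambda_\eps$. Hence \eqref{eq:psi1} implies
\begin{multline}\label{eq:psi2}
\psi(q)\le(1+C\rho^2\tau)\Bigl\{e^{-\tau\lambda_\eps}\E\psi(q+\Lambda_\tau)+\tau\int_{E_\eps}\E\psi(q+\Lambda_\tau+\Gamma(e))\lambda(\mathrm de)\Bigr\}\\
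+M\rho^2\tau(1+|q|)^4 .
\end{multline}

\emph{Step 4: inversion.} The jumps of $\Lambda$ are bounded by $M$, and
\[
\lambda_\eps+\int_{E_\eps}|\Gamma|\dd\lambda+\int_{E\setminus E_\eps}|\Gamma|^2\dd\lambda\le M/\eps^2 .
\]
For $\theta_0$ small, Lemma~\ref{lem:kernel} therefore applies to $\Lambda$ with $l=\lambda_\eps$ and $\vartheta\le M\theta$. Pair \eqref{eq:psi2} with $\zeta\ge0$. The first component of $\Lambda_\tau$ equals the grid spacing $\theta$, so
\begin{gather*}
\langle\E\psi(\cdot+\Lambda_\tau),\zeta\rangle=\langle\psi,\zeta^\tau\rangle\le1+M\theta,\\
\langle\E\psi(\cdot+\Lambda_\tau+\Gamma(e)),\zeta\rangle\le(1+M\theta)\tilde H(\Gamma(e))=1+M\theta .
\end{gather*}
Moreover, $\langle\psi,\Lop^*\eta\rangle=\Lop\tilde H(0)$. We obtain
\[
\tau\bigl(\lambda_\eps-\Lop\tilde H(0)\bigr)=\langle\psi,\zeta-e^{-\tau\lambda_\eps}\zeta^\tau\rangle\le(1+C\rho^2\tau)(1+M\theta)\tau\lambda_\eps+M\rho^2\tau .
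\]
Since $\rho^2\tau\le\theta$ and $\theta\lambda_\eps\le1$, it follows that $-\Lop\tilde H(0)\le M\rho^2$.

Because $\tilde H(\Gamma(e))=\tilde H(0)$, the generators of $\Lambda$ and $\bar\Lambda$ agree on $\tilde H$ at the origin. Thus $\kappa^2\Lop\tilde H(0)$ is the generator of $(t,\bar X_t,\bar Y_t)$ applied to $H(\cdot;\bar p)$ at $(\bar t,\bar x,\bar a)$. Differentiating \eqref{eq:level} gives $\partial_tH=-\partial_aH\,\partial_t\varphi$ and $D_xH=-\partial_aH\,D\varphi$. A second differentiation shows that the second-order part of this generator equals $-\frac12\partial_aH\tr(\sigma\sigma^\top D^2\varphi)$. By the choice of $K$, its jump part equals $-\partial_aH\,\Bop\varphi$. Altogether,
\[
-\kappa^2\Lop\tilde H(0)=\partial_aH\cdot\bigl(\partial_t\varphi+\Aop\varphi+\Bop\varphi+F\bigr).
\]
By \eqref{eq:slope}, the bracket is at most $M\rho^2\kappa=M\delta$.
\end{proof}

Define
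\[
\eps_\tau=\min\{\eps>0:\ \tau(1+\lambda_\eps)\le\eps^2\}.
\]
The minimum exists because $\lambda_\eps$ is nonincreasing and right-continuous. We always have $\eps_\tau\le C\tau^{1/4}$, since $\lambda_\eps\le C\eps^{-2}$. If $\lambda$ is finite, then $\eps_\tau\le C\sqrt\tau$.

\begin{theorem}[Error estimate with explicit dependence on $\rho$]\label{thm:lip}
Let $b,\sigma,\gamma,\ell$ satisfy \textup{(A1)}, let $g\in\mathcal G_\rho$, and let $h$ be bounded with Lipschitz constant $N_0\ge1$. Then
\[
\err(\tau)\le C\bigl(N_0(1+L_*\rho)e^{L_*\rho T}\bigr)^C\rho\,\eps_\tau .
\]
\end{theorem}

\begin{proof}
Take $\eps=\theta_0^{-1/2}\eps_\tau$. Then $\theta\le\theta_0$ and $\theta\lambda_\eps\le1$, and it suffices to prove $\err(\tau)\le M\delta$. Lemma~\ref{lem:reg}(ii) at scale $1$ gives $\err(\tau)\le M$, so we may assume $\delta\le1$. Then \eqref{eq:param} holds. Replacing $h$ by $h^\delta$ changes both value functions by at most $N_0\delta$. After this replacement, $u^\tau(t_j,\cdot)=w_j$ by \eqref{eq:ddpp}.

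Let $M_2$ be the constant in Lemma~\ref{lem:super}. For $\iota>0$ consider
\[
u(t,x)-\Phi(t,x;p)-2M_2\delta(T-t)-\iota(1+|x|^2)^{1/2}.
\]
By \eqref{eq:Phi}, this function attains its maximum over $[0,T]\times\R^{d'}\times\R^{d'}$ at some $(\bar t,\bar x,\bar p)$, and $\bar p$ minimizes $\Phi(\bar t,\bar x;\cdot)$.

Suppose that the maximum is positive and $\bar t<T$. Theorem~\ref{thm:known}(iv) and Lemma~\ref{lem:super}, with $\bar u=u(\bar t,\bar x)$, then give $2M_2\delta\le M_2\delta+C\rho\iota$. This is false for small $\iota$. If $\bar t=T$, the maximum is at most $M\delta$, by \eqref{eq:Phi} and $u(T,\cdot)=w_m$. So the maximum is at most $M\delta$ for all small $\iota$. Letting $\iota\downarrow0$, we find
\[
u(t_j,x)\le\Phi(t_j,x;0)+M\delta\le w_j(x)+M\delta .\qedhere
\]
\end{proof}

\section{Convergence rates for non-Lipschitz generators}\label{sec:rates}

We return to the generator $f$ and terminal cost $h$ of Assumption~\ref{ass}. Lemma~\ref{lem:approx} and Theorem~\ref{thm:lip} give, for every $\rho\ge1$,
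\begin{equation}\label{eq:master}
\err(\tau)\le C\varpi^*(\rho)+C\rho\,e^{CL_*\rho}\eps_\tau .
\end{equation}
Both laws follow by choosing $\rho$.

\begin{theorem}[State-independent noise]\label{thm:additive}
Suppose that Assumption~\ref{ass} holds and that $\sigma$ and $\gamma$ do not depend on $x$. Then $\err(\tau)\le C\varpi(\eps_\tau)$. In particular, $\err(\tau)\le C\varpi(\sqrt\tau)$ if $\lambda$ is finite, and $\err(\tau)\le C\varpi(\tau^{1/4})$ for every $\lambda$.
\end{theorem}

\begin{proof}
Since $u$ and $u^\tau$ are bounded, we may assume $\eps_\tau\le1$. Take $L_*=0$ and $\rho=\varpi(\eps_\tau)/\eps_\tau\ge1$ in \eqref{eq:master}. By concavity, $\varpi(r)\le\rho r$ for $r\ge\eps_\tau$, so $\varpi^*(\rho)\le\varpi(\eps_\tau)$. The special cases follow from $\varpi(Cr)\le C\varpi(r)$ for $C\ge1$.
\end{proof}

\begin{theorem}[General noise]\label{thm:general}
Suppose that Assumption~\ref{ass} holds. Then
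\[
\err(\tau)\le C\,\Xi(\tau^c),\qquad|u(t,x)-u(t,x')|\le C\,\Xi(|x-x'|^c).
\]
\end{theorem}

\begin{proof}
Both quantities are at most $C$. For some $C_1\ge1$ and all $\rho\ge1$, they are also at most $C(\varpi^*(\rho)+e^{C_1\rho}r)$, with $r=\tau^{1/4}$ and $r=|x-x'|$ respectively. This follows from \eqref{eq:master} in the first case, and from Lemmas~\ref{lem:approx} and~\ref{lem:reg}(i) in the second. Now use $\min\{1,e^{C_1\rho}r\}\le e^\rho r^{1/C_1}$ and take the infimum over $\rho$.
\end{proof}

For H\"older generators, slow convergence can occur only when the value function itself fails to be H\"older continuous.

\begin{theorem}[Regularity implies an algebraic rate]\label{thm:holder}
Suppose that Assumption~\ref{ass} holds with $\varpi(r)=r^\alpha$, $0<\alpha<1$, and that $u$ is globally H\"older continuous in $x$, uniformly in $t$. Then $\err(\tau)=O(\tau^{a})$ for some $a>0$.
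\end{theorem}

\begin{proof}
Here the constants also depend on $\alpha$ and on the H\"older bound for $u$. Choose $\beta>0$ so small that $\varpi^*(\rho)\le C\rho^{-\beta}$ and that, for all $t$ and $N_0\ge1$, the $N_0$-Lipschitz function $\varphi_t(x)=\inf_{x'}\{u(t,x')+N_0|x-x'|\}$ satisfies
\[
u(t,\cdot)-CN_0^{-\beta}\le\varphi_t\le u(t,\cdot).
\]
Let $1\le\rho\le1/\tau$. Divide $[0,T]$ at grid points into at most $C\rho$ intervals of length at most $2/\rho$. Let $S_\tau$ and $u^\tau_\rho$ correspond to $f_\rho$.

On one such interval $[t,t']$, use Theorem~\ref{thm:known}(iii), Lemma~\ref{lem:approx}, and Theorem~\ref{thm:lip} with horizon $t'-t$. This gives
\[
u(t,\cdot)\le S_\tau^{(t'-t)/\tau}\varphi_{t'}+C\bigl((t'-t)\rho^{-\beta}+N_0^{-\beta}+(N_0\rho)^C\tau^{1/4}\bigr).
\]
By \eqref{eq:shift} and \eqref{eq:ddpp}, the first term on the right is at most $u_\rho^\tau(t,\cdot)+\sup(u-u^\tau_\rho)(t',\cdot)$. The same bounds hold at the grid points inside the interval. Summing over the intervals and using $u^\tau_\rho\le u^\tau$, we obtain
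\[
\err(\tau)\le C\bigl(\rho^{-\beta}+\rho N_0^{-\beta}+(N_0\rho)^C\tau^{1/4}\bigr).
\]
Take $N_0=\rho^{1+1/\beta}$, and let $\rho$ be a small positive power of $1/\tau$.
\end{proof}

\section{Optimality of the rates}\label{sec:opt}

Throughout this section $\varpi$ is an arbitrary modulus, and the constants may depend on it.

\begin{theorem}[Optimality for state-independent noise]\label{thm:low1}
Let $d'=d=2$, $T=1$, $b=0$, $\sigma=I$, $\lambda=0$, $U=\{|v|\le4\}$, and
\[
h(x)=\cos x_1+\cos x_2+\cos(x_1+x_2),\qquad f=-\varpi(|z-v|).
\]
Then Assumption~\ref{ass} holds, and $\err(\tau)\ge c\,\varpi(\sqrt\tau)$ for all small $\tau$.
\end{theorem}

\begin{proof}
Condition (A3) follows from the subadditivity of $\varpi$. Let $u^0(t,x)=\E h(x+W_{1-t})$. Since $f\le0$, we have $u\le u^0$, and the control $v_t=Du^0(t,X_t)$ gives equality. The Hessian of $u$ is a combination of three linearly independent matrices. Its coefficients are nonzero multiples of $\cos x_1$, $\cos x_2$ and $\cos(x_1+x_2)$, which have no common zero. By periodicity, $|D^2u|\ge c$.

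Put $a=\varpi(\sqrt\tau)$. By concavity,
\[
f\le f':=-a\min\{1,|z-v|/\sqrt\tau\}.
\]
Fix an interval $[t_j,t_{j+1}]$ and an $\F_{t_j}$-measurable $v$, and write $\E_j$ for conditional expectation given $\F_{t_j}$. Let $(Y,Z)$ solve the BSDE on this interval with generator $f'$ and terminal value $u(t_{j+1},X_{t_{j+1}})$. Put $V=u(t,X_t)-Y$ and $\hat Z=Du(t,X_t)-Z$. With all integrals taken over the interval,
\[
V_{t_j}+\int\hat Z\cdot\mathrm dW=a\int\min\{1,|Z_t-v|/\sqrt\tau\}\dd t\in[0,a\tau].
\]
Hence $\E_j\int|\hat Z|^2\dd t\le a^2\tau^2$ and $\E_j\int|\hat Z|\dd t\le a\tau^{3/2}$. It follows that
\[
V_{t_j}\ge a\,\E_j\int\min\{1,|Du(t,X_t)-v|/\sqrt\tau\}\dd t-a^2\tau .
\]
Up to an error of conditional mean size $C\tau$, the vector $Du(t,X_t)$ equals
\[
Du(t_j,X_{t_j})+D^2u(t_j,X_{t_j})(W_t-W_{t_j}).
\]
For $t-t_j\ge\tau/2$, this conditionally Gaussian vector has a component of variance at least $c\tau$. Therefore $V_{t_j}\ge a\tau(c-C\sqrt\tau-a)\ge ca\tau/2$ for small $\tau$. The generator does not depend on $y$, so by comparison these losses add up over the $1/\tau$ intervals.
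\end{proof}

The remaining lower bounds come from one scalar equation. Let $T=2$. Fix a smooth, odd, nondecreasing function $\chi$, bounded together with all its derivatives, with $\chi(x)=x$ on $[-4,4]$. We treat two cases together:
\begin{itemize}
\item[(Z)] $\mathsf N=W$ is a scalar Brownian motion, and $f=-\varpi(|z|)$;
\item[(K)] $\lambda$ is the unit mass at $e=1$, $\ell=1$, $\mathsf N_t=\tmu((0,t]\times E)$, and $f=-\varpi(k^-)$.
\end{itemize}
Both generators satisfy (A2) and (A3). For a bounded progressive process $a\ge0$ and a constant $\xi_0\in[0,1]$, let
\begin{equation}\label{eq:xi}
\mathrm d\xi_t=a_t\dd t+\chi(\xi_{t-})\dd\mathsf N_t ,
\end{equation}
and let $Y$ solve the BSDE with generator $f$ and terminal value $-\chi(\xi_2)$.

\begin{lemma}[Amplification]\label{lem:amp}
In both cases $Y_0\le-c\,\Xi(\xi_0^4)$. If $\int_0^1a_t\dd t\ge a_*$ almost surely, with $a_*\in(0,1]$, then also $Y_0\le-c\,\Xi(a_*^4)$. The constant does not depend on $a$.
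\end{lemma}

\begin{proof}
Let $\mathcal E$ be the stochastic exponential of $\int(\chi(\xi_{t-})/\xi_{t-})\dd\mathsf N$, where the quotient is $1$ at zero. This integrand is nonnegative and bounded. Hence $\mathcal E>0$, $\E\sup_t|\log\mathcal E_t|\le C$, and
\begin{equation}\label{eq:voc}
\xi_t=\mathcal E_t\Bigl(\xi_0+\int_0^ta_s\mathcal E_s^{-1}\dd s\Bigr)\ge0 .
\end{equation}
The process $V=-Y$ has terminal value $\chi(\xi_2)$ and the nonnegative generator $\varpi(|z|)$ or $\varpi(k^+)$. It is therefore a supermartingale. By It\^o's formula, $e^{Ct}\chi(\xi_t)$ is a submartingale. Thus, for some $c_0>0$,
\begin{equation}\label{eq:Vlin}
V_t\ge c_0\chi(\xi_t),\qquad0\le t\le2 .
\end{equation}

Fix $t\le1$, work on $\{0<\xi_t\le1\}$, and let $S=\inf\{s\ge t:\xi_s\ge2\}\wedge2$. Up to time $S$ we have $0<\xi\le4$ and
\[
\mathrm d\log\xi_s=(a_s/\xi_s-c_2)\dd s+c_1\dd\mathsf N_s .
\]
Here $(c_1,c_2)=(1,\frac12)$ in case (Z) and $(c_1,c_2)=(\log2,1-\log2)$ in case (K). In both cases $c_2\le c_1$ and $c_1\ge\frac12$. For $0<r\le1$ put
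\[
\underline V_s=\frac r{c_1}\log\xi_s+(\varpi(r)-r)(2-s).
\]
This process has martingale integrand $r$ and drift at least $-\varpi(r)$, so it is a subsolution on $[t,S]$.

There is $r_0>0$ such that $\underline V_S\le V_S$ for all $r\le r_0$. On $\{S=2\}$ this follows from $\log\xi\le\xi$. On $\{S<2\}$ it follows from $\underline V_S\le2r+2\varpi(r)$ and \eqref{eq:Vlin}. We apply comparison on the sets $\{1/i\le\xi_t\le1\}$, $i\in\mathbb N$, where the coefficients of $\underline V$ are square-integrable. Since $\varpi(r)\ge r$ and $2-t\ge1$, we obtain
\[
V_t\ge\varpi(r)-r\bigl(1+2\log(1/\xi_t)\bigr),\qquad0<r\le r_0 .
\]

Put $\rho=3\log(1/\xi_t)$. If $\xi_t$ is below a fixed threshold, then $\rho\ge1+2\log(1/\xi_t)$ and $\rho\ge\varpi(r_0)/r_0$. By the second inequality and concavity, the supremum defining $\varpi^*(\rho)$ may be restricted to $r\le r_0$. Hence $V_t\ge\varpi^*(\rho)$. Also $V_t\ge c_0\xi_t=c_0e^\rho\xi_t^4$. Above the threshold, \eqref{eq:Vlin} bounds $V_t$ from below by a positive constant. Thus in all cases
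\[
V_t\ge c\,\Xi\bigl((\xi_t\wedge1)^4\bigr),\qquad0\le t\le1 .
\]

Taking $t=0$ proves the first claim. For the second, \eqref{eq:voc} shows that $\xi_1\ge ca_*$ with probability at least $\frac12$. We conclude by $V_0\ge\E V_1$ and the concavity of $\Xi$.
\end{proof}

\begin{theorem}[Optimality for general noise]\label{thm:low2}
In each of the cases \textup{(Z)} and \textup{(K)} there are data satisfying Assumption~\ref{ass}, with $d'=3$, $U=[0,2]$, and $b,\sigma,\gamma,h$ smooth with bounded derivatives, such that
\[
(u-u^\tau)(0,0)\ge c\,\Xi(\tau^{16}),\qquad u(0,0)-u(0,(0,0,r))\ge c\,\Xi(r^4)\quad(0<r\le1).
\]
The control $v_t=t$ is optimal at $(0,0)$.
\end{theorem}

\begin{proof}
Take the state $(X^1,X^2,\xi)$, where
\[
\mathrm dX^1_t=\mathrm dt,\qquad\mathrm dX^2_t=(v_t-\chi(X^1_t))\dd t,
\]
and $\xi$ solves \eqref{eq:xi} with $a_t=\chi(X^2_t)^2$. Let $h=-\chi(\xi)$. Starting from $(0,0,r)$ with $0\le r\le1$, every control gives $Y_0\le-c\,\Xi(r^4)$, by Lemma~\ref{lem:amp}. Starting from the origin, the control $v_t=t$ keeps $X^2=\xi=0$ and gives $Y_0=0$. This proves the second inequality and the optimality of $v_t=t$.

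Now start from the origin with a piecewise constant control. Then $|X^2|\le4$, and on each grid interval $X^2$ is a quadratic polynomial in $t$ with leading coefficient $-\frac12$. Each interval therefore contributes at least $c\tau^5$ to $\int a_t\dd t$, and $\int_0^1a_t\dd t\ge c\tau^4$. Lemma~\ref{lem:amp} gives $u^\tau(0,0)\le-c\,\Xi(\tau^{16})$.
\end{proof}

For $\varpi(r)=r^\alpha$ with $0<\alpha<1$, the function $\varpi^*(\rho)$ is a constant multiple of $\rho^{-\alpha/(1-\alpha)}$. The choice $\rho=\frac12\log(1/r)$ bounds $\Xi(r)$ from above, and any $\rho\ge\log(1/r)$ has $e^\rho r\ge1$. Hence
\begin{equation}\label{eq:XiH}
\Xi(r)\asymp\bigl(\log(1/r)\bigr)^{-\alpha/(1-\alpha)}\qquad(r\downarrow0).
\end{equation}
In this case Theorems~\ref{thm:general} and~\ref{thm:low2} agree up to constant factors. For general moduli they identify the threshold for algebraic behaviour.

\begin{theorem}[The log-Lipschitz threshold]\label{thm:iff}
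For a modulus $\varpi$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\varpi(r)=O(r\log(1/r))$ as $r\downarrow0$.
\item[(ii)] For all data satisfying Assumption~\ref{ass} with this modulus, $u(0,\cdot)$ is H\"older continuous.
\item[(iii)] For all such data, $\err(\tau)=O(\tau^a)$ for some $a>0$, which may depend on the data.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:general} and~\ref{thm:low2}, each of (ii) and (iii) holds exactly when $\Xi(r)=O(r^a)$ for some $a>0$.

If (i) holds, then $\varpi(r)\le Cr\log(e/r)$ on $(0,1]$, so $\varpi^*(\rho)\le Ce^{-\rho/C}$ for $\rho\ge1$. The choice $\rho=\frac12\log(1/r)$ gives $\Xi(r)=O(r^a)$.

Conversely, suppose that $\Xi(r)<Cr^a$ for small $r$. Choose $\rho\ge1$ with $\varpi^*(\rho)+e^\rho r\le Cr^a$. Then $\rho\le\log(1/r)$ for small $r$, and
\[
\varpi(r^a)\le\varpi^*(\rho)+\rho r^a\le Cr^a\log(1/r).
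\]
This is (i).
\end{proof}

Finally, we show that the slow rate is not peculiar to piecewise constant controls. For $k\ge1$, let $\mathfrak A_k$ be the set of smooth functions $a\ge0$ supported in $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $1$. For $a\in\mathfrak A_k$ consider the uncontrolled problem
\[
\mathrm dX^1_t=\mathrm dt,\qquad\mathrm d\xi_t=a(X^1_t)\dd t+\chi(\xi_{t-})\dd\mathsf N_t,\qquad h=-\chi(\xi),
\]
in case (Z) or (K). These problems satisfy Assumption~\ref{ass} with one common $L$. Let $u_a$ denote the value at $(0,0)$.

An \emph{algorithm of cost $n$} is any measurable procedure, possibly randomized, of the following kind. It knows all the data except $a$. It reads $a$ and any of its derivatives at no more than $n$ points, each chosen in the light of earlier readings, and returns a real number $\mathsf A(a)$. The proof below is the standard bump-function argument of information-based complexity \cite{No}, combined with Lemma~\ref{lem:amp}.

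\begin{theorem}[Lower bound for arbitrary algorithms]\label{thm:alg}
For each $k\ge1$ there is $c_k>0$ such that every algorithm of cost $n$ satisfies
\[
\sup_{a\in\mathfrak A_k}\E|\mathsf A(a)-u_a|\ge c_k\,\Xi\bigl(n^{-4(k+1)}\bigr).
\]
In particular, if $\varpi(r)=r^\alpha$ with $0<\alpha<1$, a sufficiently small worst-case error $\epsilon$ requires $n\ge\exp(c_k'\epsilon^{-(1-\alpha)/\alpha})$ for some $c_k'>0$.
\end{theorem}

\begin{proof}
Divide $[0,1]$ into $4n$ equal intervals. By scaling a fixed bump, choose $a_i\in\mathfrak A_k$ supported in the interior of the $i$th interval, with $\int a_i\ge c_kn^{-k-1}$. We have $u_0=0$, while Lemma~\ref{lem:amp} gives $|u_{a_i}|\ge c_k\Xi(n^{-4(k+1)})$.

On the input $a=0$, the algorithm enters the interiors of at most $n$ intervals. Hence, for some $i$, it avoids the interior of the $i$th interval with probability at least $\frac34$. On this event $\mathsf A(0)=\mathsf A(a_i)$, and therefore
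\[
\E|\mathsf A(0)-u_0|+\E|\mathsf A(a_i)-u_{a_i}|\ge\tfrac34|u_{a_i}| .
\]
The last assertion follows from \eqref{eq:XiH}.
\end{proof}

\section*{Data availability}
This work is purely theoretical and uses no data.

\end{document}
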